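# The Shortest Relaxation Time of Node-perturbation Learning with Noisy Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

In node-perturbation learning with a noisy baseline, a student with $M$ outputs is told only the difference between the errors of two noisy trials. Hara, Katahira and Okada found that the standard rule, at its best step size, has relaxation time $M(1+\gamma)+2$, where $\gamma$ is the ratio of the two noise variances. We ask how short this time can be made by any rule, with unlimited memory and computation, when the noise amplitude is small. For one output we obtain the answer exactly. The best relaxation rate is $\log(1+1/\gamma)$ plus twice the information that the feedback carries about the baseline noise. For many outputs the shortest time is asymptotically $M/\log(1+1/\gamma)$, and a recursive least-squares rule attains it. We also determine the shortest time up to absolute constants for all $M$ and $\gamma$. It never exceeds $5M^2+M$, however noisy the baseline is.

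## 1. Introduction

Node-perturbation learning (NP learning) trains a network from a scalar reward [1]. Noise is added to the outputs, and the resulting error is compared with a baseline. Werfel et al. [2] computed the learning curve of a linear network trained in this way. Cho et al. [3] allowed the baseline trial to have its own independent noise. Hara et al. [4] solved this model, which they call double NP (DNP), in the thermodynamic limit. They optimized the step size and obtained the relaxation time $M(1+\gamma)+2$.

These works analyze a given rule, so they do not tell whether the slowing down with $\gamma$ is caused by the rule or by the feedback. During relaxation, the disturbance caused by the baseline is proportional to the student's own error. The student thus determines the noise level of its future examples, and bounds for a fixed data distribution do not apply.

The closest earlier problem comes from control theory. Ding et al. [5] considered a scalar state that is shifted by a controller and observed through a random multiplicative gain. After rescaling, this is our problem with one input and one output, except that their gain has a fixed mean. They found the best linear strategy, showed that nonlinear strategies do better, and proved that the contraction rate is finite. They did not determine the optimal rate. Recent work [6] relates contraction to the directed information of the closed loop, a quantity that itself depends on the strategy.

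In this paper, we show that the optimization over all rules can be carried out when the number of inputs is large. We obtain matching bounds, including the constant, for one output and for many outputs. For the remaining cases the bounds match up to absolute factors. We do not solve the scalar problem of [5].

Several ideas in the proofs are borrowed. Ding et al. [5] introduced a genie that reveals the size of the error. We make its announcements rare by an argument of the perceptron-convergence type [7]. That small posterior overlaps make random projections nearly Gaussian is an idea of Reeves and Pfister [8]. Bounding mutual information by the prior mass of a ball is standard [9].

Section 2 defines the model and derives two general bounds on the relaxation rate. Section 3 evaluates them and compares the outcome with DNP. Section 4 concludes, and the Appendix analyzes the least-squares rule.

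## 2. Formulation

### 2.1 Model

The teacher $W^*$ is an $M\times N$ matrix with independent Gaussian entries of mean zero and variance $1/N$. Put $n=MN$. At iteration $j=0,1,\dots$, the student has weights $W_j$ and receives a standard Gaussian input $x_j\in\mathbb R^N$. We write

$$A_j=W^*-W_j,\qquad e_j=A_jx_j,\qquad \varepsilon_g(j)=\tfrac12\|A_j\|^2 .$$

Here, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\varepsilon_g$ is the generalization error.

The perturbation is $\xi=\sigma u$ and the baseline noise is $\zeta=-\sigma\sqrt\gamma\,z$, where $0<\gamma<\infty$. The vectors $u,z\in\mathbb R^M$ are independent standard Gaussians, drawn afresh at each iteration. The two trials have errors $E_\xi=\frac12\|e-\xi\|^2$ and $E_\zeta=\frac12\|e-\zeta\|^2$, so

$$\frac{E_\zeta-E_\xi}{\sigma}=S+\frac\sigma2\left(\gamma\|z\|^2-\|u\|^2\right),\qquad S=e\cdot(u+\sqrt\gamma\,z).\tag{1}$$

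In the solution of [4], the term proportional to $\sigma$ produces the residual error and does not affect the relaxation time. **Throughout, we take $\sigma\to0$ at fixed $\gamma$, so that the feedback is $S$.** Given $e$ and $u$, its density $p(s|e,u)$ is Gaussian with mean $e\cdot u$ and variance $\gamma\|e\|^2$.

A *rule* chooses $W_j$ as any measurable function of the past data $\mathcal F_j=(x_i,u_i,S_i)_{i<j}$. Randomized rules are covered by conditioning on their seed. By induction, $W^*$ has a density given $\mathcal F_j$, so $A_j$ and $e_j$ are nonzero almost surely.

DNP is the rule $W_{j+1}=W_j+(\eta/N)S_ju_jx_j^{\top}$. For fixed $A$,

$$\mathbb E[Sux^\top]=A,\qquad \mathbb E\big[S^2\|u\|^2\,\big|\,x\big]=L\|Ax\|^2,\qquad L=M(1+\gamma)+2 .\tag{2}$$

These moments give the decay $\exp[-(2\eta-L\eta^2)t]$ found in [4], where $t=m/N$ after $m$ iterations. The best rate of DNP is therefore $1/L$.

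We define the relaxation rate of a general rule by

$$\rho=\liminf_{m\to\infty}\frac{N\Gamma_m}{m},\qquad \Gamma_m=-\mathbb E\log\|A_m\|^2 .$$

The relaxation time is $1/\rho$. By Jensen's inequality, an upper bound on $\rho$ also limits the decay of $\mathbb E\,\varepsilon_g$. Let $\rho_N$ be the supremum of $\rho$ over all rules, and put

$$\underline\rho=\liminf_{N\to\infty}\rho_N,\qquad \overline\rho=\limsup_{N\to\infty}\rho_N,\qquad \ell=\log(1+1/\gamma).$$

### 2.2 Theory

Below, $C$ denotes absolute constants and $C_\gamma$ constants that depend only on $\gamma$. The symbol $O(\cdot)$ refers to $m\to\infty$ with everything else fixed. We write $|Y|_q=(\mathbb E|Y|^q)^{1/q}$, $h$ for differential entropy, and $G$ for a standard Gaussian scalar. The orthogonal projector onto the row space of $A$ is $\Pi(A)$.

We use three elementary estimates. If $\|A\|=1$, then $\|Ax\|^2$ is a convex combination of independent copies of $G^2$. Jensen's inequality gives, for $0<a<1$,

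$$\mathbb E\|Ax\|^4\le3,\qquad \mathbb E\|Ax\|^{-a}\le\mathbb E|G|^{-a}<\infty,\qquad -\mathbb E\log\|Ax\|^2\le c_0 .\tag{3}$$

Here, $c_0=-\mathbb E\log G^2=1.270\ldots$. In particular, $|\log\|Ax\||_2\le C$. Next, for any $A$ and any positive random variable $Y$,

$$\big|\,\|Ax\|^2-\|A\|^2\big|_4\le C\|A^\top A\|,\tag{4}$$

$$\mathbb E[Y-1-\log Y]\le4\,|Y-1|_4^2\,(1+|\log Y|_2).\tag{5}$$

Equation (4) follows by diagonalizing $A^\top A$. Equation (5) follows from $y-1-\log y\le4(y-1)^2(1+|\log y|)$ and the Cauchy–Schwarz inequality.

#### The information in one example

For a fixed nonzero matrix $A$, define

$$\bar p_A(s|u)=\mathbb E_x\,p(s|Ax,u),\qquad \mathcal I(A)=I(x;S|u)=\mathbb E\log\frac{p(S|Ax,u)}{\bar p_A(S|u)} .$$

The mutual information $\mathcal I(A)$ is unchanged by scaling $A$. For $M=1$ it does not depend on $A$ at all. Put $\mathcal I_*=\inf_{A\neq0}\mathcal I(A)$.

**Lemma 1.** *For every $A\ne0$,*

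$$2\mathcal I(A)=\ell+2I(z;S|u)\qquad\text{and}\qquad 2\mathcal I(A)\ge\log\Big(1+\frac1{5M}\Big).$$

*For $M=1$, also $2\mathcal I(A)\ge\log2$.*

*Proof.* Given $(u,z)$, the feedback is Gaussian with standard deviation $\|A^\top(u+\sqrt\gamma z)\|$. This quantity has the law of $\sqrt{1+\gamma}\,\|Ax\|$. Given $(u,x)$, the feedback is Gaussian with standard deviation $\sqrt\gamma\,\|Ax\|$. Hence

$$I(x;S|u)-I(z;S|u)=h(S|u,z)-h(S|u,x)=\ell/2 .$$

For the inequality, independence of $x$ and $u$ gives $\mathcal I(A)\ge I(x;\log|S|)$. We have $S=\sqrt{1+\gamma}\,\|Ax\|\,G$ with $G$ independent of $x$. Moreover, $\|Ax\|$ has the law of $\|A^\top u\|$, which is $R=\|u\|$ times a factor independent of $R$. Removing an independent summand cannot increase entropy, so

$$\mathcal I(A)\ge h(\log R+\log|G|)-h(\log|G|).$$

The entropy power inequality [10] states that $e^{2h(X+X')}\ge e^{2h(X)}+e^{2h(X')}$ for independent $X,X'$. Thus

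$$2\mathcal I(A)\ge\log\left(1+e^{2h(\log R)-2h(\log|G|)}\right),$$

which is $\log 2$ for $M=1$. In general, Stirling's bound shows that the density of $\log R$ is at most $2(M/2e)^{M/2}/\Gamma(M/2)\le\sqrt{M/\pi}$. Hence $e^{2h(\log R)}\ge\pi/M$. Finally, $e^{2h(\log|G|)}=(\pi e/2)e^{c_0}<5\pi$. ∎

The student knows $x$ and not $A$, which is the reverse of the situation in Lemma 1. The next lemma shows that it still gains about $\mathcal I_*$ if its possible errors have little overlap with each other.

**Lemma 2.** *Let $A$ be a random nonzero matrix independent of $(x,u,z)$, and let $A'$ be an independent copy. Put $b=\mathbb E\big[\|A\Pi(A')\|^2/\|A\|^2\big]$. Then*

$$I(A;S|x,u)\ge\mathcal I_*-C_\gamma b^{1/30}.$$

*Proof.* Put $\Lambda_A=p(S|Ax,u)/\bar p_A(S|u)$. Define $\Lambda_{A'}$ in the same way, with the same $S$ generated by $A$. Since $I(A;S|x,u)=I(A;x,u,S)$, the variational inequality $D(P\|Q)\ge\mathbb E_P\log f-\log\mathbb E_Qf$ gives, for $K>0$,

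$$I(A;S|x,u)\ge\mathbb E\log\min(\Lambda_A,K)-\log\mathbb E\min(\Lambda_{A'},K).\tag{6}$$

For the first term, fix $A$ and rescale it so that $\|A\|=1$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,\bar p_A(S|u)^{-1/2}=\mathbb E_u\!\int\bar p_A(s|u)^{1/2}ds\le\sqrt{\pi\,\mathbb E(1+S^2)}=\sqrt{\pi(2+\gamma)} .$$

Also $p(S|Ax,u)\le(2\pi\gamma)^{-1/2}\|Ax\|^{-1}$. With (3), this yields $\mathbb E\Lambda_A^{1/4}\le C_\gamma$. Because $\max(\log y,0)\le4y^{1/4}$, the first term of (6) is at least $\mathcal I_*-C_\gamma K^{-1/4}$.

For the second term, condition on $A,A',u,z$. Put $a=u+\sqrt\gamma z$ and $\Pi'=\Pi(A')$. The variable $\Lambda_{A'}$ is a function of the Gaussian pair $(S,\Pi'x)$, whose only canonical correlation is

$$\varrho=\|\Pi'A^\top a\|/\|A^\top a\| .$$

The relative entropy of this pair from the product of its marginals is $-\frac12\log(1-\varrho^2)$. By Pinsker's inequality, the total variation distance is at most $2\varrho$. Under the product law, $\Lambda_{A'}$ has mean one by the definition of $\bar p_{A'}$. Therefore $\mathbb E\min(\Lambda_{A'},K)\le1+2K\,\mathbb E\varrho$.

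Since $\varrho\le1$, the Cauchy–Schwarz inequality and (3) give

$$\mathbb E_a\varrho\le\mathbb E_a\varrho^{1/3}\le C\left(\|A\Pi'\|/\|A\|\right)^{1/3}.$$

Thus $\mathbb E\varrho\le Cb^{1/6}$. Taking $K=b^{-2/15}$ in (6), or $K\to\infty$ if $b=0$, proves the lemma. ∎

#### A rule that uses all the information

Consider DNP with a preconditioner computed from the posterior distribution. Starting from $W_0=0$, let

$$W_{j+1}=W_j+\kappa\,S_j\,u_j\,(B_jx_j)^\top,\qquad B_j=\mathbb E[\Pi(A_j)\,|\,\mathcal F_j],\qquad \kappa=N^{-2/3}.\tag{7}$$

When the overlap is large, this rule reduces the error directly. When it is small, Lemma 2 applies.

**Proposition 1.** *The rate $\rho$ of rule (7) satisfies $\liminf_{N\to\infty}M\rho\ge2\mathcal I_*$.*

*Proof.* We may assume that $\rho$ and all $\Gamma_m$ are finite. Put $b_j=\operatorname{tr}(A_jB_jA_j^\top)/\|A_j\|^2\ge0$ and $\bar b=m^{-1}\sum_{j<m}\mathbb Eb_j$.

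First, we bound the overlap. Since $\|B_j\|^2\le\operatorname{tr}B_j\le M$, Eqs. (2) and (3) give

$$\mathbb E\left[\frac{\|A_{j+1}\|^2}{\|A_j\|^2}\,\middle|\,W^*,\mathcal F_j\right]\le1-2\kappa b_j+3LM\kappa^2 .$$

Applying Jensen's inequality and summing over $j$, we obtain

$$2\kappa m\,\bar b\le\Gamma_m+3LM\kappa^2m+\log M .\tag{8}$$

The same estimate gives $\mathbb E[\|A_m\|^2/\|A_j\|^2]\le e^{3LM\kappa^2m}$ for $j<m$. Bounding a maximum by a sum yields

$$\mathbb E\max_{j<m}\log\|A_j\|^{-2}\le\Gamma_m+3LM\kappa^2m+\log m .\tag{9}$$

Next, we bound the total information from below. Apply Lemma 2 to the law of $A_j$ given $\mathcal F_j$, for which $b=\mathbb E[b_j|\mathcal F_j]$. The chain rule and concavity give

$$I(W^*;\mathcal F_m)\ge m\left(\mathcal I_*-C_\gamma\bar b^{\,1/30}\right).\tag{10}$$

Finally, we bound it from above. With the data held fixed, let $\mathcal L(w)=\prod_{j<m}p(S_j|(w-W_j)x_j,u_j)$. Then

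$$I(W^*;\mathcal F_m)=\mathbb E\log\frac{\mathcal L(W^*)}{\int\mathcal L\,d\pi},$$

where $\pi$ is the prior. If $\|e'-e\|\le\theta\|e\|$ with $\theta\le1/2$, the Gaussian form of $p$ and the bound $|S-e\cdot u|\le\sqrt\gamma\|e\|\|z\|$ imply

$$\log p(S|e',u)\ge\log p(S|e,u)-C_\gamma\theta\,(1+\|u\|^2+\|z\|^2).$$

Put $\tau=(2m)^{-1}\min_{j<m}\|e_j\|/\|x_j\|$. On the ball $\|w-W^*\|\le\tau$, this inequality applies to every factor with $\theta=1/(2m)$. Hence $\log\mathcal L(W^*)-\log\mathcal L(w)$ is bounded on the ball by a variable of mean $O(1)$. Since $\tau\le\|W^*\|$, the ball has prior mass at least a constant times $\tau^ne^{-2N\|W^*\|^2}$. Thus $I(W^*;\mathcal F_m)\le n\,\mathbb E\log(1/\tau)+O(1)$.

By (3), the variables $(\|x_j\|\|A_j\|/\|e_j\|)^{1/3}$ have means bounded uniformly in $j$. The logarithm of their maximum therefore has mean $O(\log m)$. Together with (9), this gives

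$$I(W^*;\mathcal F_m)\le\frac n2\left(\Gamma_m+3LM\kappa^2m\right)+O(\log m).\tag{11}$$

Combine (8), (10) and (11) along a sequence on which $N\Gamma_m/m\to\rho$. The result is

$$2\mathcal I_*\le M\rho+3LM^2N^{-1/3}+C_\gamma\left(\rho N^{-1/3}+3LMN^{-2/3}\right)^{1/30}.$$

Letting $N\to\infty$ proves the claim. ∎

#### A limit on every rule

Fix any rule and $0<\delta\le1/4$, and put $\lambda=-\log(1-\delta^2)$. We introduce a genie that knows $W^*$. It is only a device of the proof and does not affect the student.

The genie maintains a ball with center $c$ and radius $r$ that contains $W^*$. Initially $c=0$, and it announces the radius $r_0=\lceil\|W^*\|\rceil$. Before each iteration $j$, it repeats the following step.

Put $D=c-W_j$, and form a list of $H$ matrices, determined by $D$, each of norm one or zero. The list always contains zero. If some $\Theta$ in the list satisfies

$$\|W^*-c-\delta r\Theta\|^2\le(1-\delta^2)r^2,$$

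the genie announces the index of the first such $\Theta$. It then replaces $c$ by $c+\delta r\Theta$ and $r^2$ by $(1-\delta^2)r^2$. We call this a *move*. If there is no such $\Theta$, it announces "stop," and iteration $j$ takes place.

We use two lists, padded with zeros when necessary.

- The *short list* contains $0$ and $\pm D/\|D\|$, so $H=3$.
- The *long list* contains $0$ and a $\frac12$-net of the unit sphere of $\{X:X=X\Pi(D)\}$. It also contains all $ab^\top$ with $a$ and $b$ in fixed $\frac14$-nets of the unit spheres of $\mathbb R^M$ and $\mathbb R^N$. A sphere in dimension $k$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^k$ [11], so we can take $H=1+5^{M^2}+9^{M+N}$.

At a stop, write $V=W^*-c$ and $d=\|D\|$, so that $A_j=V+D$. Expanding the failed inequalities gives

$$(1-\delta^2)r^2<\|V\|^2\le r^2,\qquad \langle V,\Theta\rangle<\delta r\quad\text{for every listed }\Theta .\tag{12}$$

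For the long list, the net property then gives

$$\|V\Pi(D)\|\le2\delta r,\qquad\|V\|_{\rm op}\le2\delta r .\tag{13}$$

For either list, $|\langle V,D\rangle|\le2\delta rd$. Hence

$$y:=\frac{\|A_j\|^2}{r^2+d^2}\quad\text{satisfies}\quad|y-1|\le3\delta,\qquad y-1-\log y\le C\delta^2 .\tag{14}$$

**Proposition 2.** *Suppose that $N\ge2$ and $\beta:=2\log(NH)/(n\lambda)<1$. Let $q_j$ be probability densities determined by $\mathcal F_j,x_j,u_j$ and the announcements preceding iteration $j$. Suppose that, for every $j$,*

$$\mathbb E\left[\log\frac{p(S_j|e_j,u_j)}{q_j(S_j)}\,\middle|\,W^*,\mathcal F_j\right]\le J .$$

*Then*

$$M\rho\le\frac{2J+2\log\frac N{N-1}}{1-\beta}.$$

*Proof.* We first check that the genie stops. Given the data and the earlier announcements, the teachers that cause $k$ further moves lie in $H^k$ balls of radius $re^{-k\lambda/2}$. Their total volume tends to zero because $\beta<1$. Since $W^*$ has a conditional density, a stop occurs almost surely.

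Let $T$ be the word announced up to the stop preceding iteration $m$. It contains $m+1$ stops and some number $k$ of moves. Give it the weight

$$\omega(T)=(NH)^{-k}(1-1/N)^{m+1}.$$

These weights sum to at most one, since they are the probabilities of prefix-free words under an independent source of symbols. Define

$$Z=r_0^{-n-2}\,\omega(T)\,e^{nk\lambda/2}\prod_{j<m}\frac{q_j(S_j)}{p(S_j|e_j,u_j)} .$$

In the integral for $\mathbb EZ$, the factors $p$ cancel the likelihood. Split the integral according to the value of $(r_0,T)$. For each value and each data sequence, $W^*$ is confined to a known ball of radius $r_0e^{-k\lambda/2}$. The prior density is bounded, so integration over $W^*$ contributes at most a constant times $r_0^ne^{-nk\lambda/2}$. The densities $q_j$ and the Gaussian densities of $x_j,u_j$ then integrate to one. Consequently, $\mathbb EZ$ is bounded independently of $m$.

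Jensen's inequality gives $\mathbb E\log Z\le O(1)$, that is,

$$\frac{n\lambda}2(1-\beta)\,\mathbb Ek\le mJ+(m+1)\log\frac N{N-1}+O(1).$$

At the last stop, (14) gives $\|A_m\|^2\ge r^2/4\ge e^{-k\lambda}/4$. Therefore $\Gamma_m\le\lambda\,\mathbb Ek+\log4$, and the claim follows. ∎

## 3. Results

We first treat one output and then any number of outputs. Afterwards, we compare the optimum with DNP.

**Theorem 1.** *Let $M=1$, and let $S=G(u+\sqrt\gamma z)$ with $G,u,z$ independent standard Gaussians. Then*

$$\lim_{N\to\infty}\rho_N=\log\Big(1+\frac1\gamma\Big)+2I(z;S|u).\tag{15}$$

*Rule (7) attains this limit, which is at least $\log2$ for every $\gamma$.*

*Proof.* By Lemma 1, the right side equals $2\mathcal I_*$ and is at least $\log2$. Proposition 1 gives the lower bound.

For the upper bound, use the short list. Take $q_j=\bar p_{A^\circ}(\cdot|u_j)$, where $A^\circ$ is any row vector with $\|A^\circ\|^2=r^2+d^2$. Then

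$$\mathbb E\log\frac p{q_j}=\mathcal I_*+\mathbb E_u\,D\big(\bar p_{A_j}(\cdot|u)\,\big\|\,\bar p_{A^\circ}(\cdot|u)\big).$$

The two densities are outputs of the same channel, whose inputs are centered Gaussians with variance ratio $y$. By data processing and (14), the last term is at most $\frac12(y-1-\log y)\le C\delta^2$. Apply Proposition 2, let $N\to\infty$ so that $\beta\to0$, and then let $\delta\to0$. ∎

The first term of (15) is twice the capacity of a Gaussian channel with signal-to-noise ratio $1/\gamma$. The second arises because the size of the feedback reveals the size of the output error, even when the perturbation is drowned out.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $M$ and $\gamma$,*

$$\max\left\{\ell,\ \log\Big(1+\frac1{5M}\Big)\right\}\le M\underline\rho\le M\overline\rho\le\min\left\{\ell+c_0,\ \Big(\sqrt\ell+\frac C{\sqrt M}\Big)^2\right\}.\tag{16}$$

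*Proof.* The lower bound follows from Proposition 1 and Lemma 1.

For the first upper bound, use the short list. Let $q_j$ be the centered Gaussian density with variance $(1+\gamma)(r^2+d^2)$. By (3) and (14),

$$2\,\mathbb E\log\frac p{q_j}=\ell-\mathbb E\log\frac{\|A_jx\|^2}{\|A_j\|^2}+y-1-\log y\le\ell+c_0+C\delta^2 .$$

Proposition 2, with $N\to\infty$ and then $\delta\to0$, gives $M\overline\rho\le\ell+c_0$.

For the second upper bound, use the long list. Put

$$g=Vx,\qquad v=Dx,\qquad\psi=r^2+\|v\|^2,\qquad Y=\|e\|^2/\psi,$$

so that $e=g+v$. Let $q_j$ be Gaussian with mean $v\cdot u$ and variance $(1+\gamma)\psi$. Since $\mathbb E[(S-v\cdot u)^2|x]=\|g\|^2+\gamma\|e\|^2$, we have

$$2\,\mathbb E\log\frac p{q_j}=\ell+\mathbb E[Y-1-\log Y]+\frac1{1+\gamma}\,\mathbb E\frac{\|g\|^2-\|e\|^2}{\psi}.\tag{17}$$

Let $\chi=g\cdot v/\|v\|$, with $\chi=0$ if $v=0$. Split $g$ into $V\Pi(D)x$ and $V(I-\Pi(D))x$. The second part is independent of $v$, so (13) gives $|\chi|_4\le C\delta r$. Because

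$$\|g\|^2-\|e\|^2=-2\chi\|v\|-\|v\|^2\le\chi^2,$$

the last term of (17) is at most $C\delta^2$.

For the middle term, note that

$$|Y-1|\le\frac{\big|\|g\|^2-r^2\big|}{r^2}+\frac{|\chi|}r .$$

We have $\|V^\top V\|\le\|V\|_{\rm op}\|V\|\le2\delta r^2$. Equations (4) and (12) thus give $|Y-1|_4\le C\delta$. Furthermore,

$$\log Y=\log\frac{\|A_jx\|^2}{\|A_j\|^2}+\log y+\log\frac{r^2+d^2}{r^2+\|Dx\|^2}.$$

The last logarithm vanishes if $d=0$, and is otherwise bounded in absolute value by $|\log(\|Dx\|^2/d^2)|$. Hence $|\log Y|_2\le C$ by (3) and (14). By (5), the middle term of (17) is at most $C\delta^2$. We may therefore take $2J=\ell+C\delta^2$.

As $N\to\infty$, we have $\beta\to2\log9/(M\lambda)<5/(M\delta^2)$. Writing $\mathcal R=M\overline\rho$, Proposition 2 gives

$$\mathcal R\le\ell+C\delta^2+\frac{5\mathcal R}{M\delta^2}$$

when $M\delta^2>5$. This inequality is trivial when $M\delta^2\le5$.

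If $\mathcal R\le M/256$, choose $\delta^2=\sqrt{\mathcal R/M}$ to obtain $\mathcal R\le\ell+C\sqrt{\mathcal R/M}$. If $\mathcal R>M/256$, the same inequality follows from $\mathcal R\le\ell+c_0$. Solving it gives $\sqrt{\mathcal R}\le\sqrt\ell+C/\sqrt M$. ∎

Theorem 2 shows that, up to absolute factors and uniformly in $M$ and $\gamma$, the best rate is

$$\frac{\log(1+1/\gamma)}M+\frac1{M^2}.$$

It is $(1+o(1))\,\ell/M$ whenever $M\ell\to\infty$. The lower bound in (16) also shows that the shortest relaxation time is at most $5M^2+M$.

We now compare these results with the relaxation time $L=M(1+\gamma)+2$ of DNP.

| Regime | DNP | Best rule |
|---|---|---|
| $\gamma\to0$ | tends to $M+2$ | $\sim M/\log(1/\gamma)$ |
| $\gamma=1$, $M\to\infty$ | $\sim2M$ | $\sim M/\log2$ |
| $1\ll\gamma\ll M$ | $\sim M\gamma$ | $\sim M\gamma$ |
| $\gamma\gg M$ | $\sim M\gamma$ | of order $M^2$ |
| $M=1$, any $\gamma$ | $\gamma+3$ | inverse of (15), at most $1/\log2$ |

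Thus DNP is asymptotically optimal among all rules for $1\ll\gamma\ll M$. It loses an unbounded factor on either side of this window.

Rule (7) needs posterior averages. For many outputs, these can be avoided by using the linear minimum-variance filter, a classical tool for multiplicative noise [12]. Let $X_j$ be the $M\times n$ matrix with $X_j\operatorname{vec}A=Ax_j$. Starting from $W_0=0$ and $P_0=I_n/N$, put

$$\Sigma_j=X_jP_jX_j^\top,\qquad\nu_j=u_j^\top\Sigma_ju_j+\gamma\operatorname{tr}\Sigma_j,\qquad k_j=P_jX_j^\top u_j,$$

$$\operatorname{vec}W_{j+1}=\operatorname{vec}W_j+\frac{S_j}{\nu_j}k_j,\qquad P_{j+1}=P_j-\frac{k_jk_j^\top}{\nu_j}.\tag{18}$$

Each iteration takes a number of arithmetic operations proportional to $n^2$.

**Theorem 3.** *For all $N$, $M$ and $\gamma$, rule (18) satisfies $M\rho\ge(1-CM^{-1/4})\,\ell$.*

The proof is given in the Appendix. Together with Theorem 2, it shows that (18) is asymptotically optimal for many outputs at any fixed $\gamma$.

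## 4. Conclusions

We determined how fast a linear student can relax when its only feedback is the difference between two noisy trials of small amplitude. The best rate is given exactly by (15) for one output. It is asymptotic to $\log(1+1/\gamma)/M$ for many outputs, and it is known up to absolute factors in all cases. The slowing of DNP in proportion to $\gamma$ is forced by the feedback while $\gamma$ is small compared with $M$. Beyond that point it is a property of the rule.

We did not obtain the exact constant for fixed $M\ge2$. There, a student might gain information by keeping its errors unequal across outputs. We also do not know whether a polynomial-time rule attains (15). The residual error at nonzero noise amplitude is outside the scope of this paper.

## Appendix: NP learning using recursive least squares

We prove Theorem 3. By induction, $P_j$ is the conditional second-moment matrix of $\operatorname{vec}A_j$ given $(x_i,u_i)_{i<j}$. Indeed, given $(x_i,u_i)_{i\le j}$, the mean of $S_j\operatorname{vec}A_j$ is $k_j$ and the mean of $S_j^2$ is $\nu_j$. Jensen's inequality therefore gives

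$$\rho\ge\rho':=\liminf_{m\to\infty}\Big(-\frac Nm\,\mathbb E\log\operatorname{tr}P_m\Big).$$

We may assume that $\rho'<\ell/M$. Define

$$Y_j=\frac{u_j^\top\Sigma_ju_j}{\operatorname{tr}\Sigma_j},\qquad\phi_j=\frac{\|\Sigma_j\|^2}{(\operatorname{tr}\Sigma_j)^2}\le1,\qquad\theta_j=\frac{\operatorname{tr}\Sigma_j}{\operatorname{tr}P_j}.$$

Given the past, $\theta_j$ is a nonnegative quadratic form in $x_j$ with unit trace. Equation (3) and Hölder's inequality give

$$\mathbb E\,(\|x_j\|^2/\theta_j)^{1/3}\le CN^{1/3}.\tag{19}$$

By the Sherman–Morrison formula,

$$P_{j+1}^{-1}=P_j^{-1}+\frac{X_j^\top u_ju_j^\top X_j}{\gamma\operatorname{tr}\Sigma_j}.$$

Thus $\log\det P_j^{-1}$ increases by $\log(1+Y_j/\gamma)$ at iteration $j$. Since $\operatorname{tr}P_j$ is nonincreasing and $\operatorname{tr}P_0=M$, we also have

$$\operatorname{tr}P_m^{-1}\le\frac1{\operatorname{tr}P_m}\Big(n^2+\sum_{j<m}\frac{\|x_j\|^2\|u_j\|^2}{\gamma\theta_j}\Big).$$

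By (19), the logarithm of the bracket has mean $O(\log m)$. Using $\log\det P_m^{-1}\le n\log\operatorname{tr}P_m^{-1}$, we obtain

$$\sum_{j<m}\mathbb E\log(1+Y_j/\gamma)\le-n\,\mathbb E\log\operatorname{tr}P_m+O(\log m).\tag{20}$$

Concavity gives $\log(1+Y/\gamma)\ge\ell+(\log Y)/(1+\gamma)$. Averaging over $u_j$, we have $\mathbb E_uY_j=1$, and (3)–(5) give $\mathbb E_u\log Y_j\ge-C\phi_j$. Hence

$$\mathbb E\log(1+Y_j/\gamma)\ge\ell-\frac{C\,\mathbb E\phi_j}{1+\gamma}.\tag{21}$$

It remains to bound $\phi_j$. Put $\Delta_j=\log(\operatorname{tr}P_j/\operatorname{tr}P_{j+1})$. Since $\|X_j\|_{\rm op}=\|x_j\|$,

$$\Delta_j\ge\frac{\|k_j\|^2}{\nu_j\operatorname{tr}P_j}\ge\frac{\|\Sigma_ju_j\|^2}{\|x_j\|^2\,\nu_j\operatorname{tr}P_j}.$$

The Cauchy–Schwarz inequality and (3) give

$$\mathbb E_u\frac{\|\Sigma_ju\|^2}{\nu_j}\ge\frac{\|\Sigma_j\|^4}{\mathbb E_u[\|\Sigma_ju\|^2\nu_j]}\ge\frac{\|\Sigma_j\|^2}{(3+\gamma)\operatorname{tr}\Sigma_j}.$$

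Therefore $\mathbb E[\phi_j\theta_j/\|x_j\|^2]\le(3+\gamma)\,\mathbb E\Delta_j$. By Hölder's inequality and (19),

$$\mathbb E\phi_j\le\mathbb E\phi_j^{1/4}\le C\big[(1+\gamma)N\,\mathbb E\Delta_j\big]^{1/4}.$$

Average this over $j$, and substitute into (20) and (21) along a sequence attaining $\rho'$. We find

$$M\rho'\ge\ell-\frac C{1+\gamma}\big[(1+\gamma)\rho'\big]^{1/4}.$$

Since $\rho'<\ell/M$ and $(1+\gamma)\ell\ge1$, the last term is at most $C\ell M^{-1/4}$. ∎
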